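# Counting Solutions of Square Complementarity Systems with the Aubin Property: A Product Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonlinear complementarity problem with smooth data, the Aubin property of the solution mapping forces local uniqueness. With nonsmooth data it does not, and we ask how many solutions there are when both arguments of the complementarity relation are perturbed. The answer comes from a product formula. Let $F(u)+G(x)$ be a metrically regular mapping between spaces of equal dimension. Assume that $F$ and $G$ are Lipschitzian and directionally differentiable, with semialgebraic (or o-minimally definable) directional derivatives at the reference point. Then the local multiplicity of the sum is the product of the two multiplicities obtained by linearizing one summand at a time. For square complementarity systems over the orthant, we prove a counting formula that needs only continuous data and an inner semicontinuous solution mapping.

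**Keywords:** Complementarity System · Aubin Property · Metric Regularity · Local Multiplicity · Discrete Open Mapping · Euler Characteristic

## 1 Introduction

Let $g,h:\mathbb R^m\to\mathbb R^m$ be continuous, and let $u^*$ solve the complementarity system

$$g(u)\ge0,\quad h(u)\ge0,\quad g(u)^\top h(u)=0.\tag{1}$$

Jelitte [9] studies the solution mapping

$$\Sigma(\alpha,\beta):=\{u\mid g(u)+\alpha\ge0,\ h(u)+\beta\ge0,\ (g(u)+\alpha)^\top(h(u)+\beta)=0\}$$

for continuously differentiable data. He shows that $\Sigma$ has the Aubin property at $(0,0)$ for $u^*$ exactly when the slack-variable reformulation $\Phi(u,y,z):=(g(u)-y,\,h(u)-z,\,\min\{y,z\})$ is metrically regular at the corresponding point. For a nonlinear complementarity problem (NCP), where $g$ is the identity, these properties imply local uniqueness [2], [9, Theorem 4].

Without differentiability, uniqueness can fail. We therefore ask for the value of

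$$\mu(\Sigma):=\lim_{\varepsilon\searrow0}\ \sup_{\|(\alpha,\beta)\|\le\varepsilon}\#\big(\Sigma(\alpha,\beta)\cap(u^*+\varepsilon\mathbb B)\big),$$

the largest number of solutions into which $u^*$ can split. Here $\mathbb B$ is the closed unit ball. Similarly, the *multiplicity* of a continuous mapping $H$ at $w$ is

$$\mu(H,w):=\lim_{\varepsilon\searrow0}\ \sup_\zeta\ \#\big(H^{-1}(\zeta)\cap(w+\varepsilon\mathbb B)\big)\in\{1,2,\dots,\infty\}.$$

The question has an exact answer because $\Sigma$ shifts both $g$ and $h$. For smooth NCPs, the shift $\alpha$ makes no difference to the Aubin property. For nonsmooth data it is essential, since it separates the data from the complementarity set. To see this, write $(F\oplus G)(u,x):=F(u)+G(x)$ and $x^\pm:=\max\{\pm x,0\}$, and put

$$\Psi:=F\oplus G,\qquad F:=-(g,h),\qquad G(x):=(x^+,x^-),\qquad x^*:=g(u^*)-h(u^*).\tag{2}$$

Then $u\in\Sigma(\alpha,\beta)$ if and only if $\Psi(u,x)=(\alpha,\beta)$ for some $x$, and this $x$ equals $g(u)-h(u)+\alpha-\beta$. Hence

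$$\mu(\Sigma)=\mu(\Psi,(u^*,x^*)).\tag{3}$$

For Lipschitzian data, it also follows that the Aubin property of $\Sigma$ is equivalent to metric regularity of $\Psi$ at $(u^*,x^*)$. The identity $\Phi(u,x^++s,x^-+s)=(-\Psi(u,x)-(s,s),\,s)$ transfers these statements to $\Phi$.

After preparations in Sect. 2, we prove in Sect. 3 that a metrically regular sum $F\oplus G$ between spaces of equal dimension satisfies

$$\mu(F\oplus G)=\mu(F\oplus L)\cdot\mu(M\oplus G)$$

at the reference point, where $M$ is a single linearization of $F$ and $L$ is one of $G$. The summands are assumed to be Lipschitzian and directionally differentiable, with definable directional derivatives at that point. No convexity, monotonicity or gradient structure is needed. In Sect. 4, we compute $\mu(\Sigma)$ for (1) with merely continuous data, assuming that $\Sigma$ is inner semicontinuous. Sect. 5 treats NCPs and shows by examples why the stability assumptions cannot be weakened in the obvious ways.

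The closest earlier results concern a single nonsmooth object. Ma and Sun [11] extend the uniqueness theorem of Dontchev and Rockafellar [2] to generalized equations with smooth data over $C^2$-cone reducible sets. They also give a convex set for which several solutions occur. Ouyang and Milzarek [13] express the local degree of a metrically regular, definable, prox-regular subdifferential through an Euler characteristic. Such results evaluate the factor $\mu(M\oplus G)$.

For nonsmooth data, Izmailov [8] obtains uniqueness when all linearizations from Clarke's generalized Jacobian are strongly regular. The inverse function theorems of [7,14] take an index equal to $\pm1$ as a hypothesis, and our formula computes the modulus of that index. The formula resembles the classical fact that complex varieties whose tangent cones meet only at the origin intersect with the product of their multiplicities [5, Corollary 12.4]. We know of no earlier counterpart for metrically regular Lipschitzian mappings.

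## 2 Multiplicities and Metric Regularity

Two properties of the multiplicity follow from its definition. First, $\mu(H,\cdot)$ is upper semicontinuous. Second, variables can be *eliminated*. If $A$ and $\varphi$ are continuous, then $(w,t)\mapsto(A(w),\pm t+\varphi(w))$ differs from $A\times\mathrm{id}$ by a homeomorphism. So it has the multiplicity of $A$, and it is locally open if and only if $A$ is.

A mapping is *discrete* if its fibers consist of isolated points. Let $H$ be a continuous, open and discrete mapping from a connected open subset of $\mathbb R^N$ to $\mathbb R^N$. We use the following facts from [1,18] and [15, Sects. I.4 and II.3]. They are trivial for $N=1$.

- **(D1)** The local degree of $H$ has the same sign at all points, and its modulus at $w$ is $\mu(H,w)$.
- **(D2)** If $H:\mathbb R^N\to\mathbb R^N$ is proper, then $\sum_{w\in H^{-1}(\zeta)}\mu(H,w)$ does not depend on $\zeta$.
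- **(D3)** Every $w$ has arbitrarily small open neighborhoods $D$ such that $H(D)$ is an open ball and the following holds with $d:=\mu(H,w)$. For each path $\pi:[s_0,s_1)\to H(D)$, there are paths $w_1,\dots,w_d$ in $D$ with $D\cap H^{-1}(\pi(s))=\{w_1(s),\dots,w_d(s)\}$ for all $s$.

We call $H:\mathbb R^N\to\mathbb R^N$ *admissible* at $w$ if it is Lipschitzian and directionally differentiable near $w$, and metrically regular at $w$. The last requirement means that, for some $\kappa>0$,

$$\operatorname{dist}[w',H^{-1}(\zeta)]\le\kappa\|\zeta-H(w')\|\quad\text{for all }(w',\zeta)\text{ near }(w,H(w)).$$

An admissible mapping is open near $w$. By Fusek's theorem [6, Theorem 3.3], it is also discrete near $w$. This route to degree theory is the one taken in [11].

**Lemma 1.** *Let $H$ be admissible at $w$. There is $c>0$ such that $\mu(\tilde H,\tilde w)=\mu(H,w)$ whenever $\tilde H$ is admissible at $\tilde w$ and*

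$$\|\tilde H(\tilde w+v)-\tilde H(\tilde w)-H(w+v)+H(w)\|\le c\|v\|\quad\text{for all small }v.$$

*Proof.* The point $w$ is isolated in its fiber. Metric regularity thus gives $c>0$ with $\|H(w+v)-H(w)\|\ge2c\|v\|$ for small $v$. The linear homotopy between the two increments has no small zero $v\ne0$. So the local degrees agree, and (D1) applies. □

We fix an o-minimal structure over the real field [3] and call its members *definable*. The reader may read "semialgebraic" throughout. A Lipschitzian definable mapping is directionally differentiable, and its directional derivatives are again Lipschitzian and definable.

For the rest of this section and in Sect. 3, consider $F:\mathbb R^p\to\mathbb R^{p+q}$ and $G:\mathbb R^q\to\mathbb R^{p+q}$, and abbreviate

$$F_u:=F'(u;\cdot),\qquad G_x:=G'(x;\cdot),\qquad \mu_{F,G}(u,x):=\mu(F\oplus G,(u,x)).$$

If a summand is linear, the multiplicity does not depend on its argument, and we write $\mu_{M,G}(x)$ or $\mu_{F,L}(u)$. A *Jacobian* of a mapping is its derivative at any point of differentiability. The set $\partial_BF(u)$ consists of all limits of Jacobians $F'(u^k)$ with $u^k\to u$.

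**Lemma 2.** *Let $F\oplus G$ be admissible at $(u,x)$.*

1. *For every $M\in\partial_BF(u)$, the sum $M\oplus G$ is admissible at $(0,x)$.*
2. *If $F_u$ is definable, then $F_u\oplus G$ is admissible at $(v,x)$ for every $v$, and $\mu_{F_u,G}(0,x)=\mu_{F,G}(u,x)$.*

*The same holds with the roles of $F$ and $G$ exchanged.*

*Proof.* Put $K_F(u):=\{\lambda\mid0\in\partial(\lambda^\top F)(u)\}$, where $\partial$ is the limiting subdifferential. By [12, Theorems 1.32 and 3.3] and [16, Proposition 10.5], metric regularity of $F\oplus G$ at $(u,x)$ is equivalent to

$$K_F(u)\cap K_G(x)=\{0\}.\tag{4}$$

For $M\in\partial_BF(u)$ we have $M^\top\lambda\in\partial(\lambda^\top F)(u)$. Hence $\ker M^\top\subset K_F(u)$, which proves statement 1.

Next, let $\eta$ be a regular subgradient of $\lambda^\top F_u$ at $v$. By [16, Proposition 8.5], there is a smooth function $\theta$ with $\nabla\theta(v)=\eta$ such that $v$ is a strict local minimizer of $\lambda^\top F_u-\theta$. The quotients $(F(u+t\,\cdot)-F(u))/t$ converge to $F_u$ locally uniformly as $t\searrow0$. Replacing $F_u$ by these quotients, we obtain local minimizers $v_t\to v$. Then $\nabla\theta(v_t)$ is a regular subgradient of $\lambda^\top F$ at $u+tv_t$, and so $\eta\in\partial(\lambda^\top F)(u)$.

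Passing to limits gives $K_{F_u}(v)\subset K_F(u)$ for all $v$, so (4) yields admissibility. The multiplicities agree by Lemma 1, because $F(u+v)-F(u)-F_u(v)=o(\|v\|)$. □

In particular, if $F$ is differentiable at $u$, then $\mu_{F,G}(u,x)=\mu_{F'(u),G}(x)$. This number is $1$ if $G$ is also differentiable at $x$.

## 3 The Product Formula

The first step compares linearizations of $F$ taken at different points.

**Lemma 3.** *Let $F$ be Lipschitzian and definable on a connected open set $U$. Fix $x$, and let $F\oplus G$ be admissible at $(u,x)$ for all $u\in U$. Suppose that, for each $u\in U$, the number $\mu_{M,G}(x)$ has the same value $\delta(u)$ for all Jacobians $M$ of $F_u$. Then $\delta$ is constant.*

*Proof.* Choose a dense open definable set $O\subset U$ on which $F$ is continuously differentiable. On $O$ we have $\delta(u)=\mu_{F'(u),G}(x)$, which is locally constant by Lemmas 1 and 2.

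Fix $u\in U$. For almost every $v$, the ray $u+\mathbb R_+v$ meets $U\setminus O$ in a set of length zero. This set is definable, hence finite. For such $v$, the bounded definable function $t\mapsto F'(u+tv)$ has a limit as $t\searrow0$. Now $F'(u+tv)$ is the derivative at $v$ of the difference quotient $(F(u+t\,\cdot)-F(u))/t$. Dominated convergence therefore identifies the limit with the distributional derivative of $F_u$. So $F'(u+tv)\to F_u'(v)$ for almost every $v$, and Lemma 1 gives

$$u+tv\in O\quad\text{and}\quad\delta(u+tv)=\delta(u)\qquad\text{for almost every }v\text{ and all small }t>0.\tag{5}$$

There is a relatively closed definable set $S\subset U\setminus O$ of dimension at most $p-2$ outside which $U\setminus O$ is a $C^1$ hypersurface. Near a point of this hypersurface, $\delta$ is constant on each of the two sides. By (5), both constants agree with the values of $\delta$ on the hypersurface. Thus $\delta$ is locally constant on the connected set $U\setminus S$, and so it is constant there. By (5) again, it has the same value on $S$. □

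The main step is the homogeneous case. Its proof combines dimension reduction in the manner of Federer [4] with Viro's form [19] of the Riemann–Hurwitz formula.

Let $\chi$ be the o-minimal Euler characteristic [3, Chapter 4]. It is additive and multiplicative, and $\chi(\mathbb R^k)=(-1)^k$. For a bounded definable function $\varphi:X\to\mathbb Z$, put $\int_X\varphi\,d\chi:=\sum_kk\,\chi(\varphi^{-1}(k))$. If $\pi:X\to Y$ is definable with finite fibers, then

$$\int_X\varphi\,d\chi=\int_Y\Big(\sum_{w\in\pi^{-1}(y)}\varphi(w)\Big)\,d\chi(y).\tag{6}$$

**Proposition 1.** *Let $F$ and $G$ be Lipschitzian, definable and positively homogeneous, and let $F\oplus G$ be metrically regular at the origin. Then there are functions $a,b$ with positive integer values such that*

$$\mu_{F,G}(u,x)=a(u)\,b(x)\quad\text{for all }u,x.\tag{7}$$

*Moreover, $a=\mu_{F,L}$ and $b=\mu_{M,G}$ for all Jacobians $M$ of $F$ and $L$ of $G$.*

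*Proof.* By homogeneity, $F\oplus G$ is admissible everywhere. The last assertion follows from (7) and Lemma 2: if $u_0$ and $x_0$ are points of differentiability, then $a(u_0)b(x_0)=1$, so $a(u_0)=b(x_0)=1$.

To prove (7), consider the linear subspace

$$E_F:=\{e\mid F(u+te)=F(u)+tF(e)\ \ \forall u\in\mathbb R^p,\ \forall t\in\mathbb R\},$$

and let $r(F)$ be its codimension. Define $E_G$ and $r(G)$ in the same way. Homogeneity gives $F_u(v+tu)=F_u(v)+tF(u)$, and therefore $E_{F_u}\supset E_F+\mathbb Ru$. In particular, $r(F_u)<r(F)$ for $u\notin E_F$. We argue by induction on $r(F)+r(G)$.

*Step 1: one of the codimensions is at most one.* By symmetry, let $r(F)\le1$. We show that $\mu_{F,G}(u,x)$ does not depend on $u$. This is clear if $F$ is linear. Otherwise, $F$ agrees with matrices $M_+$ and $M_-$ on the two sides of the hyperplane $E_F$, and $M_+-M_-$ has rank one.

Fix $x$. At points of differentiability, homogeneity gives $G_x(w)=G_x'(w)w$. By passing to limits, for every $w$ we find $L\in\partial_BG_x(w)$ with $G_x(w)=Lw$. The square matrices $(M_+,L)$ and $(M_-,L)$ are nonsingular by Lemma 2. They are limits of nonsingular Jacobians of $F\oplus G_x$, so their determinants have the same sign by (D1). The determinant is affine along a rank-one segment. Hence $(M,L)$ is nonsingular for every $M$ between $M_+$ and $M_-$.

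It follows that $((1-t)F+tM_\pm)\oplus G_x$ vanishes only at the origin, for all $t\in[0,1]$. Thus $F\oplus G_x$, $M_+\oplus G_x$ and $M_-\oplus G_x$ have the same local degree there. Since $F_u\in\{F,M_+,M_-\}$ for every $u$, the claim follows from Lemma 2 and (D1).

*Step 2: the formula outside $E_F\times E_G$.* From now on, let $r(F),r(G)\ge2$. Fix Jacobians $M=F'(u_0)$ and $L=G'(x_0)$ with $u_0\notin E_F$ and $x_0\notin E_G$. Put $a:=\mu_{F,L}$ and $b:=\mu_{M,G}$.

Let $u\notin E_F$, and let $x$ be arbitrary. The induction hypothesis applies to the pair $F_u,G$. Together with Lemma 2, it gives, for every Jacobian $\tilde M$ of $F_u$,

$$\mu_{F,G}(u,x)=\mu_{F_u,G}(0,x)=\mu_{F_u,L}(0)\,\mu_{\tilde M,G}(x)=a(u)\,\mu_{\tilde M,G}(x).$$

In particular, the last factor does not depend on the choice of $\tilde M$. The set $\mathbb R^p\setminus E_F$ is connected, and $F_{u_0}=M$. So Lemma 3 shows that this factor equals $b(x)$.

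The same argument applies when $x\notin E_G$. Hence (7) holds outside $E_F\times E_G$. Both sides of (7) are invariant under translations by $E_F\times E_G$, so it remains to prove

$$\mu_{F,G}(0,0)=a(0)\,b(0).\tag{8}$$

*Step 3: the formula at the origin.* The mappings $F\oplus G$, $F\oplus L$ and $M\oplus G$ are positively homogeneous and admissible everywhere. Being discrete, they vanish only at the origin, and so they are proper. By (D2), for each of them, the multiplicities in any fiber add up to the multiplicity at the origin. In particular, $\mu_{F,G}$, $a$ and $b$ are bounded. They are also definable, since "multiplicity at least $k$" is a first-order condition.

The matrix $(M,L)$ is nonsingular, so $\Lambda:=L\mathbb R^q$ has dimension $q$. We have $F(E_F)=ME_F$ and $G(E_G)=LE_G\subset\Lambda$. Choose $c$ outside the proper subspace $ME_F+\Lambda$, and set

$$W:=\{(u,x)\mid F(u)+G(x)\in c+\Lambda\}.$$

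This definable set does not meet $E_F\times E_G$. Hence (7) holds on all of $W$. We integrate both sides of (7) over $W$.

For the left side, apply (6) to $F\oplus G:W\to c+\Lambda$. This gives

$$\int_W\mu_{F,G}\,d\chi=(-1)^q\mu_{F,G}(0,0).$$

For the right side, apply (6) to the projection $(u,x)\mapsto x$. Since $L$ is injective, the points $u$ with $(u,x)\in W$ correspond bijectively to the points of the fiber of $F\oplus L$ over $c-G(x)$. The values $a(u)$ at these points therefore add up to $a(0)$, and

$$\int_Wa(u)b(x)\,d\chi=a(0)\int_{\mathbb R^q}b\,d\chi.$$

Finally, (6) applied to $M\oplus G$ yields $(-1)^p\int_{\mathbb R^q}b\,d\chi=(-1)^{p+q}b(0)$. These three identities give (8). □

We say that $F$ is *conically definable* at $u^*$ if it is Lipschitzian and directionally differentiable near $u^*$, and $F_{u^*}$ is definable. This class contains all $C^1$ and piecewise $C^1$ mappings and all locally Lipschitzian definable mappings, and it is closed under composition.

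A *linearization* of $F$ at $u^*$ is any Jacobian of $F_{u^*}$. If $F$ itself is definable near $u^*$, we also admit every element of $\partial_BF(u^*)$.

**Theorem 1.** *Let $F:\mathbb R^p\to\mathbb R^{p+q}$ and $G:\mathbb R^q\to\mathbb R^{p+q}$ be conically definable at $u^*$ and $x^*$, with arbitrary linearizations $M$ and $L$. If $F\oplus G$ is metrically regular at $(u^*,x^*)$, then so are $F\oplus L$ and $M\oplus G$, and*

$$\mu_{F,G}(u^*,x^*)=\mu_{F,L}(u^*)\cdot\mu_{M,G}(x^*)<\infty.\tag{9}$$

*Proof.* Metric regularity follows from Lemma 2, and finiteness from (D1). Suppose first that $M$ and $L$ are Jacobians of $F_{u^*}$ and $G_{x^*}$. By Lemma 2, none of the three numbers in (9) changes if we replace $F,G,u^*,x^*$ by $F_{u^*},G_{x^*},0,0$. So (9) follows from Proposition 1.

Now let $F$ be definable on a small open ball $U$ around $u^*$. The case just proved, applied at $(u,x^*)$ for $u\in U$, verifies the hypothesis of Lemma 3. Hence $\mu_{F'(u),G}(x^*)=\delta(u^*)$ at all points $u\in U$ of differentiability. By Lemmas 1 and 2, every $M\in\partial_BF(u^*)$ gives this value too. The argument for $L$ is symmetric. □

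Thus, under the assumptions of the theorem, $F\oplus G$ has a Lipschitzian local inverse if and only if both $F\oplus L$ and $M\oplus G$ have one. A single pair $M,L$ decides this.

To apply the theorem, let $T:\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone with resolvent $R:=(I+T)^{-1}$, and put

$$\Sigma_T(\alpha,\beta):=\{u\mid0\in h(u)+\beta+T(g(u)+\alpha)\}.$$

For the normal cone mapping $T=N_{\mathbb R^m_+}$, this is $\Sigma$. Let $u^*\in\Sigma_T(0,0)$ and $x^*:=g(u^*)-h(u^*)$.

**Corollary 1.** *Let $(g,h)$ and $R$ be conically definable at $u^*$ and $x^*$, with linearizations $(A,B)$ and $P$. Let $\Sigma_T^{\rm lin}$ be the solution mapping for the affine data $g(u^*)+A(\cdot-u^*)$ and $h(u^*)+B(\cdot-u^*)$. If $\Sigma_T$ has the Aubin property at $(0,0)$ for $u^*$, then so does $\Sigma_T^{\rm lin}$, and*

$$\mu(\Sigma_T)=\mu\big((I-P)g+Ph,\ u^*\big)\cdot\mu(\Sigma_T^{\rm lin}).\tag{10}$$

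*The last factor is $1$ if $g$ is the identity and $T=N_C$ for a closed convex set $C$ that is $C^2$-cone reducible at each of its points.*

*Proof.* The inclusion $-z\in T(y)$ holds if and only if $(y,z)=G(x):=(R(x),R(x)-x)$ with $x=y-z$. So (3) and the statement following it remain valid with this $G$. Apply Theorem 1 with $Lx=(Px,Px-x)$. The sum $M\oplus G$ describes $\Sigma_T^{\rm lin}$ up to translations. The linear isomorphism $(y,z)\mapsto((I-P)y+Pz,\ y-z)$ turns $F\oplus L$ into

$$(u,x)\mapsto\big(-(I-P)g(u)-Ph(u),\ x-g(u)+h(u)\big).$$

Eliminating $x$ gives (10).

If $g$ is the identity, then $\Sigma_T^{\rm lin}(\alpha,\beta)=\Sigma_T^{\rm lin}(0,\beta-B\alpha)-\alpha$. The main theorem of [11] states that, for $C^1$ data and $C^2$-cone reducible $C$, the Aubin property of a canonically perturbed generalized equation implies local single-valuedness. Applied to $\Sigma_T^{\rm lin}(0,\cdot)$, it gives the last assertion. □

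The last assertion covers polyhedral sets, second-order cones and the semidefinite cone, whose projectors are semialgebraic. For other convex sets, the last factor in (10) can exceed one [11, Sect. 5].

## 4 Multiplicities without Differentiability

For the orthant, the count holds under much weaker assumptions. We call $\Sigma$ *inner semicontinuous around* $(0,0,u^*)$ if, at every point $(\alpha,\beta,u)$ of its graph near $(0,0,u^*)$,

$$\operatorname{dist}[u,\Sigma(\alpha',\beta')]\to0\quad\text{as }(\alpha',\beta')\to(\alpha,\beta).$$

The Aubin property implies this. For continuous data, it means that $\Psi$ from (2) is open near $(u^*,x^*)$.

We remove the degenerate indices one at a time, as is done for Kojima's function in [10, Sect. 7.5]. Since no derivatives are available, we use path lifting.

**Lemma 4.** *Let $Q:\mathbb R^k\to\mathbb R^{k-1}$ and $\rho,\sigma:\mathbb R^k\to\mathbb R$ be continuous, and suppose that*

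$$H(w,t):=\big(Q(w),\ t^+-\rho(w),\ t^--\sigma(w)\big)$$

*is open near $(w^*,0)$. Then $\mu(H,(w^*,t))$ does not depend on $t\in\mathbb R$.*

*Proof.* By symmetry, it suffices to compare $t=0$ with $t<0$. For $t<0$, elimination of $t$ shows that $A:=(Q,\rho)$ is open near $w^*$ and that $\mu(H,(w^*,t))=\mu(A,w^*)=:d$. Upper semicontinuity gives $\mu(H,(w^*,0))\ge d$.

For the reverse inequality, we may assume $d<\infty$. Then $A$ is discrete near $w^*$. Take a neighborhood $D$ as in (D3) for $A$, so small that $H$ is open near $D\times\{0\}$. The solutions of $H(w,t)=(c,\alpha,\beta)$ with $w\in D$ correspond bijectively to the solutions of

$$w\in D,\qquad Q(w)=c,\qquad\min\{\rho(w)+\alpha,\ \sigma(w)+\beta\}=0.\tag{11}$$

Suppose that (11) has $d+1$ solutions. Choose an interval $Y=[s_0,s_1)$ that contains their values of $\rho$ and satisfies $\{c\}\times Y\subset A(D)$. Let $w_1,\dots,w_d$ be the lifts of $s\mapsto(c,s)$ given by (D3), and put $\varphi_j:=\sigma\circ w_j$. We show that every $\varphi_j$ is strictly increasing. Then $\min\{s+\alpha,\varphi_j(s)+\beta\}$ has at most one zero for each $j$, which is a contradiction.

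Let $w=w_j(s)$. By openness, for small $\varepsilon>0$ there are solutions $(w',t')$ of $H(w',t')=H(w,0)-(0,\varepsilon,\varepsilon)$ that tend to $(w,0)$ as $\varepsilon\searrow0$. They satisfy $Q(w')=c$, $\rho(w')>\rho(w)$ and $\sigma(w')>\sigma(w)$. So the union $Z$ of the graphs of the $\varphi_j$ has the following property:

$$\text{each point of }Z\text{ is a limit of points of }Z\text{ that are larger in both coordinates.}\tag{12}$$

We use an elementary test. A continuous function on an interval is strictly increasing if every point other than the right endpoint has, arbitrarily close on its right, points with a larger value. Indeed, its maximum over a compact subinterval can then be attained only at the right end.

Let $\theta_1\ge\dots\ge\theta_d$ be the pointwise rearrangement of $\varphi_1,\dots,\varphi_d$. These functions are continuous, and $\theta_1$ passes the test by (12). Suppose that $\theta_{l-1}$ is strictly increasing, and put $O:=\{s\in Y\mid\theta_l(s)<\theta_{l-1}(s)\}$. For $s\in O$, the points of $Z$ near $(s,\theta_l(s))$ lie on or below the graph of $\theta_l$. So (12) shows that $\theta_l$ is strictly increasing on each interval in $O$, and hence on its closure in $Y$.

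Now let $s<s'$ with $[s,s']\not\subset O$. Let $\tau\le\tau'$ be the first and last points of $[s,s']\setminus O$. Then

$$\theta_l(s)\le\theta_l(\tau)=\theta_{l-1}(\tau)\le\theta_{l-1}(\tau')=\theta_l(\tau')\le\theta_l(s'),$$

and at least one inequality is strict. By induction, all $\theta_l$ are strictly increasing.

Finally, for $s'>s$ close to $s$, continuity gives an index $l$ with $\varphi_j(s')=\theta_l(s')$ and $\varphi_j(s)=\theta_l(s)$. Hence $\varphi_j$ passes the test too. □

As in [9], put $I_0:=\{i\mid g_i(u^*)=h_i(u^*)=0\}$ and $I_1:=\{i\mid g_i(u^*)=0<h_i(u^*)\}$. For $J\subset I_0$, the *piece* $H_J:\mathbb R^m\to\mathbb R^m$ has the components $g_i$ for $i\in I_1\cup J$, and $h_i$ for all other $i$.

**Theorem 2.** *Let $g,h:\mathbb R^m\to\mathbb R^m$ be continuous, and let $\Sigma$ be inner semicontinuous around $(0,0,u^*)$. Then every piece is open near $u^*$, and*

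$$\mu(\Sigma)=\mu(H_J,u^*)\quad\text{for every }J\subset I_0,$$

*where the value $\infty$ is allowed.*

*Proof.* The mapping $\Psi$ is open on a neighborhood $U\times V$ of $(u^*,x^*)$. We take $V$ to be an open cube around $x^*$ on which the nonzero components of $x^*$ keep their signs.

If $x\in V$ has $x_i=0$, apply Lemma 4 with $t=x_i$, $w=(u,(x_l)_{l\ne i})$, $\rho=g_i$ and $\sigma=h_i$. It shows that changing $x_i$ does not change $\mu(\Psi,(u^*,x))$.

Starting from $x^*$, we make the components in $J$ negative and those in $I_0\setminus J$ positive, one at a time and within $V$. Near the resulting point, all components of $x$ can be eliminated from $\Psi$, which leaves $-H_J$. Both assertions follow, in view of (3). □

## 5 Discussions for NCPs

Let $g$ be the identity, let $h=f$ be continuous, and put $I_+:=\{i\mid u_i^*>0\}$. The piece $H_{I_0}$ has the components $f_i$ for $i\in I_+$ and $u_i$ otherwise. So, once $\Sigma$ is inner semicontinuous around $(0,0,u^*)$, the functions $f_i$ with $i\notin I_+$ have no influence on $\mu(\Sigma)$.

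If $|I_+|\le1$, then $\mu(\Sigma)=1$. Indeed, $H_{I_0}$ is then the identity, or it restricts to open, hence strictly monotone, functions on parallel lines.

For $|I_+|=2$, every finite value occurs. Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega_d(\zeta):=\zeta^d/|\zeta|^{d-1}$ with $\omega_d(0):=0$. This mapping is Lipschitzian, semialgebraic and metrically regular, with multiplicity $d$ at $0$. For $f(u):=(\omega_d(u_1-1,u_2-1),u_3,\dots,u_m)$ and $u^*:=(1,1,0,\dots,0)$, the Aubin property holds and $\mu(\Sigma)=d$.

**Example 1 (both shifts are needed).** Let $f:=\omega_{4k+1}$ with $k\ge1$, and $u^*:=0$. The normal mapping $x\mapsto f(x^+)-x^-$ equals $f$ on $\mathbb R^2_+$ and is the identity elsewhere. It is the composition of $\omega_{k+1}$ with a bi-Lipschitzian change of the polar angle. Hence $\Sigma(0,\cdot)$ has the Aubin property. For $\beta<0$, there are $k+1$ solutions, each of norm $\|\beta\|$.

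However, $H_{I_0}$ is the identity. Also, both factors in (10) equal $1$ for $P=0$ and $B=f'(1,0)=\operatorname{diag}(1,4k+1)$. So Corollary 1 and Theorem 2 fail if stability is required with respect to $\beta$ only.

**Example 2 (openness is not enough in Theorem 1).** For $u,x\in\mathbb C$, let $F(u):=(u,u^2)$ and $G(x):=(-x,x^2)$. The sum $(u-x,\,u^2+x^2)$ is open and has multiplicity $2$ at the origin. The partially linearized sums $(u-x,u^2)$ and $(u-x,x^2)$ have multiplicity $2$ each, so (9) fails.

**Example 3 (Clarke's Jacobian does not give the count).** Let $u^*:=0\in\mathbb R^2$ and

$$f(u):=u+2\big(\max\{0,\min\{u_1,u_2\}\},\ \min\{0,\max\{u_1,u_2\}\}\big).$$

All Jacobians of $f$ are triangular with positive diagonal. The determinants of the linear pieces of $\Psi$ are principal minors of these Jacobians, so they are positive. A piecewise linear mapping with this property is open [17, Sect. 2.3]. Theorem 2 gives $\mu(\Sigma)=1$. Hence $\Psi$ is a piecewise linear local homeomorphism, and $\Sigma$ has a single-valued Lipschitzian localization.

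Yet the mean of the Jacobians $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ is singular. So the hypothesis of [8] fails, and $\Phi$ is not CD-regular. The CD-regularity statement of [9, Theorem 4] thus does not extend to nonsmooth data.

## Conclusion

Perturbing both arguments of a square complementarity system turns it into a sum of two mappings in separate variables. For metrically regular sums with conically definable summands, we proved that the local multiplicity is a product of two factors, each involving only one nonsmooth summand. This counts the solutions of generalized equations in which both the data and the set-valued part are nonsmooth. Over the orthant, continuity of the data and inner semicontinuity of $\Sigma$ suffice, and any one piece gives the count. We do not know whether Theorem 1 holds for arbitrary Lipschitzian summands.
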